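\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\DeclareMathOperator{\Var}{Var}
\newcommand{\ep}{\boldsymbol{\epsilon}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Pb}{\bar{\Phi}}
\newcommand{\Zh}{Z_{\text{high}}}
\newcommand{\Zl}{Z_{\text{low}}}
\newcommand{\Yt}{\tilde{Y}^{\text{treat}}}
\newcommand{\Yc}{\tilde{Y}^{\text{control}}}
\newcommand{\Dm}{\hat{\Delta}_{\text{mid}}}

\title{Treatment Effect Inference from Opposing Snoopers:\\
Sharp Limits Under Coin-Flip Assignment}
\author{Claude}
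\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{fisher2020} showed that an analyst who is blinded to outcomes can
still bias a treatment effect estimate, and that a partly unblinded analyst
can be kept unbiased by sample partitioning, though possibly without valid
p-values. We ask how far the second conclusion extends when nothing is hidden.
Two analysts with opposite interests see all of the data, and report the
largest and smallest results from a common menu of analyses. The menu may be
arbitrarily large, but may not depend on the realized treatments. Suppose that
treatment is assigned by fair coins, that each standardized statistic is
linear in these coins, and that no individual has weight above $b$. The
midpoint of the two reports is then exactly unbiased. We show that, as
$b\to0$, its worst-case tail is that of a normal variable with variance
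$v(\kappa)$, where $\kappa$ is $b$ times the standardized snooping bias and
$v$ is an explicit function that rises from 1 to 2. The usual critical value
is therefore asymptotically valid when $\kappa\to0$, and an inflation by
$\sqrt2$ suffices for any $\kappa$. The correction can be read from the gap
between the reports, and examples show that it cannot be reduced at any gap.
Under a constant effect and sub-Gaussian data, the usual critical value also
applies to least squares $t$-statistics over all subsets of $p=o(n)$
covariates. When the coins are not fair, every rule for combining the two
numbers retains a fixed share of the bias in the worst case, and we find this
share. Finally, blinding both analysts can create a bias that is absent when
both snoop.
\end{abstract}

\section{Introduction}\label{sec:intro}

Much of the statistical evidence seen by courts and regulators is prepared by
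people who want a particular answer. The usual safeguards restrict what these
people know when they choose their methods. Prespecification hides all of the
data, sample splitting hides some of the individuals, and \emph{outcome
blinding} hides the outcomes \citep{rubin2001,rubin2008}.

\citet{fisher2020} examined the last of these safeguards by modeling an analyst
who picks the most favorable estimator from a menu. He found that blinding is
not sufficient to prevent bias, since an analyst who can predict the outcomes
can imitate one who sees them. He also found that it is not necessary. His
partitioning procedure lets the analyst explore part of the treated arm, and
still gives an unbiased estimate of the effect on the treated that uses every
outcome. However, the control arm stays hidden, and the resulting p-values may
be miscalibrated. His discussion suggests studying evidence presented by
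competing sides, which is the setting that motivated outcome blinding.

We take up this suggestion, in order to see how far the claim that blinding is
unnecessary can be pushed. We let two opposing analysts snoop on all of the
data, and give the decision maker their two results. The hope that opposing
distortions will cancel is an old one \citep{milgrom1986,froeb1996}, and the
two results are the extreme bounds of \citet{leamer1983}. Cancellation on
average does not give a p-value, though. Each report may lie many standard
errors from the truth, and we need their sum to be accurate to about one
standard error.

Most existing methods answer a different question. Simultaneous inference
\citep{berk2013} and resampling of the maximum \citep{westfall1993} give valid
tests after a search, but need either a description of the menu or many
repetitions of the search. Cross-screening uses two teams, but hides part of
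the data from each \citep{roy2025}. Recent work also studies the selection
bias of a single analyst \citep{biau2026}, and how to summarize a known list
of estimates when it is unclear which are valid \citep{vilfort2026}.

The closest results come from probability. If the candidate $z$-scores were
jointly normal, then Gaussian isoperimetry \citep{sudakov1974,borell1975} would
immediately show that their midrange has tails no heavier than a standard
normal. One could try to transfer this fact with a high-dimensional central
limit theorem, but even the newest of these limit the number of candidates
\citep{cckk2026,lopes2026}. We will see that the Gaussian conclusion can hold
when the Gaussian approximation fails, and also that it can be false.
Concentration inequalities for suprema \citep{bousquet2002,klein2005} apply to
menus of any size, but their exponential form raises a critical value of 1.96
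to at least 2.71.

Our main result determines the limiting worst-case tail of the midpoint, for
statistics that are linear in fair treatment coins and give each individual a
vanishing weight. We prove a finite sample bound with a normal shape and an
explicit variance, and construct menus that attain it in the limit. We then
treat least squares adjustment over all subsets of $o(n)$ covariates, assuming
a constant effect and sub-Gaussian data (Section \ref{sec:main}). Next, we
show that the cancellation breaks down if the coins are not fair, or if the
analysts are blinded and differ in their prior knowledge (Section
\ref{sec:fail}). Section \ref{sec:discussion} discusses limitations. Proofs
are collected in the supplementary materials that follow the references.

\section{Notation \& assumptions}\label{sec:notation}

We follow the notation of \citet{fisher2020} where possible. There are $n$
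individuals, with an $(n\times p)$ covariate matrix $\bX$ whose rows are
$\bX_i$, potential outcomes $\Yt_i$ and $\Yc_i$, treatment indicators
$\bA\in\{0,1\}^n$, and observed outcomes $\bY$. Let
$\Delta_n=n^{-1}\sum_i(\Yt_i-\Yc_i)$. Unless stated otherwise, we condition on
the covariates and potential outcomes. We say that treatment is assigned by
\emph{fair coins} if the signs $\epsilon_i=2A_i-1$ are then independent and
uniform on $\{-1,1\}$. The same model describes a paired study with a fair
coin in each pair, if $i$ indexes the pairs.

Let $\phi$ and $\Phi$ be the standard normal density and distribution
function, let $\Pb=1-\Phi$, and let $z_\alpha=\Pb^{-1}(\alpha)$. We write
$\|\cdot\|$ for the Euclidean norm, and $C$ for a universal constant whose
value may change between uses.

Let $\cD$ be a finite menu of analyses, of any size, that does not depend on
the realized value of $\bA$. Each $d\in\cD$ has a standardized statistic
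$Z_d$. We will mostly consider statistics of the form
\begin{equation}
Z_d=\bt_d^\top\ep,\qquad\|\bt_d\|\le1,\label{eq:linear}
\end{equation}
with fixed weights $\bt_d$. This form covers two common cases.

\begin{enumerate}
\item (Tests) Under the hypothesis that every individual's effect is
$\Delta_0$, the vector $\bY-\Delta_0\bA$ is fixed. Analysis $d$ turns this
vector and $\bX$ into a nonzero vector of scores $\bu_d$, and reports
$Z_d=\bu_d^\top\ep/\|\bu_d\|$ (see \citealp{rosenbaum2002}). The scores may be
residuals from any regression method, after any transformation of the outcome
or exclusion of individuals.

\item (Estimates) Analysis $d$ chooses a prediction function $\mu_d$ and
reports
\begin{equation}
\hat\Delta_d=\frac2n\sum_{i=1}^n\epsilon_i\{Y_i-\mu_d(\bX_i)\}
=\Delta_n+\frac2n\sum_{i=1}^n\epsilon_i
\Big\{\frac{\Yt_i+\Yc_i}{2}-\mu_d(\bX_i)\Big\}.\label{eq:aipw}
\end{equation}
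Here the effects may vary across individuals. Eq (\ref{eq:linear}) holds for
$Z_d=(\hat\Delta_d-\Delta_n)/\sigma$, where
$\sigma^2=\max_d\Var(\hat\Delta_d)>0$.
\end{enumerate}

\subsection{Problem statement: combining two malicious reports}

Two analysts see all of the data. The \emph{proponent} reports
$\Zh=\max_{d\in\cD}Z_d$, and so is the snooping analyst of
\citet{fisher2020}. The \emph{opponent} reports $\Zl=\min_{d\in\cD}Z_d$. A
judge, who does not know $\cD$, can form the midpoint and the half-gap
\[
M=\frac{\Zh+\Zl}{2},\qquad G=\frac{\Zh-\Zl}{2}.
\]
When the analysts report estimates, we write $\Dm$ for their midpoint. In the
setting of Eq (\ref{eq:aipw}), $\Dm=\Delta_n+\sigma M$. Our question is how
large $M$ must be, given $G$, before the judge may treat it as evidence.

\section{Analytical results under fair coins}\label{sec:main}

Section \ref{sec:upper} bounds the distribution of the midpoint, Section
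\ref{sec:lower} shows that the bound is sharp, and Section \ref{sec:ols}
considers ordinary least squares (OLS).

\subsection{Behavior of the midpoint in finite samples}\label{sec:upper}

Our results are stated in terms of the increasing function
\begin{equation}
v(\kappa)=
\begin{cases}
\frac12+\kappa+\frac12\sqrt{1+4\kappa(1-\kappa)}, & 0\le\kappa\le1,\\[2pt]
2, & \kappa>1.
\end{cases}\label{eq:v}
\end{equation}

\begin{thm}\label{thm:upper}
(Normal tails for the midpoint) Suppose that the following conditions hold.
\begin{enumerate}
\item (Fair coins) Treatment is assigned by fair coins.
\item (Linearity) Each $Z_d$ has the form in Eq (\ref{eq:linear}).
\item (No dominant individual) $|t_{d,i}|\le b$ for all $d$ and $i$, where
$b\in(0,1]$.
\end{enumerate}
Let $\kappa=b\,E[\Zh]$. Then $M$ is symmetric about zero, $\kappa=b\,E[G]$,
\begin{equation}
\Var(M)+\Var(G)=\Var(\Zh)\le v(\kappa),\label{eq:var}
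\end{equation}
and, for every $z\ge0$,
\begin{equation}
P(M>z)\le\Pb\Big(z\big/\sqrt{v(\kappa)}\Big)+C\sqrt b.\label{eq:tail}
\end{equation}
Eq (\ref{eq:tail}) also holds with $M$ replaced by
$\pm\{\Zh-\mathrm{median}(\Zh)\}$.
\end{thm}

The size of the menu appears nowhere in Theorem \ref{thm:upper}. For the
estimators in Eq (\ref{eq:aipw}), it shows that $\Dm$ is exactly unbiased,
with at most twice the variance of the least precise candidate. Suppose also
that the terms in braces in Eq (\ref{eq:aipw}) are uniformly bounded, and that
$\sigma$ has the usual order $n^{-1/2}$. We may then take $b$ of order
$n^{-1/2}$, which makes $\kappa$ of the same order as the snooping bias
$E[\max_d\hat\Delta_d]-\Delta_n$. If this bias tends to zero, however slowly,
then $\Dm\pm z_{\alpha/2}\sigma$ has asymptotic coverage of at least
$1-\alpha$. A single snooping analyst would need a bias of order
$o(n^{-1/2})$ to justify the same interval.

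The variance bounds $\Var(\Zh)\le2$ and $\Var(\Zh)\le1+2\kappa$ are known
\citep{klein2005,blm2013}. They are the tangents to $v$ at $\kappa=1$ and
$\kappa=0$, and $v$ lies strictly below both in between. The more important
gain is the normal shape of Eq (\ref{eq:tail}), which lets the judge use
ordinary critical values.

The intuition behind Theorem \ref{thm:upper} is that swapping the two arms
exchanges the roles of the analysts, so the median of $M$ is zero. It remains
to show that $M$ does not stray from its median. We use the isoperimetric
inequality of \citet{bobkov1997}, which requires control of how much $M$
changes when single treatments are flipped. At a given assignment these
changes can be large, because each flip may send the analysts to different
parts of the menu. We show that they are small enough on average over each
narrow range of values of $M$, and that this suffices.

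The judge does not know $\kappa$, but Eq (\ref{eq:var}) shows that $bG$
estimates it well.

\begin{cor}\label{cor:test}
(A test that uses only the two reports) Under the conditions of Theorem
\ref{thm:upper}, for every $\alpha\in(0,1/2]$,
\[
P\Big(M>z_\alpha\sqrt{v(bG)}\Big)\le\alpha+C\sqrt b.
\]
\end{cor}

When testing, the judge can impose the bound $b$ as a rule of admissibility,
and can check it on each submitted analysis. As a hypothetical example,
suppose that $n=10{,}000$, that $b=0.02$, and that the analysts report
$z$-scores of $8$ and $-3$. Then $M=2.5$, $bG=0.11$, and $v(bG)\approx1.20$.
The critical value of $1.96$ becomes about $2.15$, and the judge rejects.

If $bz_\alpha\le1$, the difference $M-z_\alpha\sqrt{v(bG)}$ is nondecreasing
in the proponent's report, because $v\ge1$ and $v$ has slope at most 2. The
level guarantee then holds whichever analysis the proponent submits, provided
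that the opponent finds the minimum.

\subsection{A matching lower bound}\label{sec:lower}

The next result shows that $v$ cannot be replaced by a smaller function.

\begin{thm}\label{thm:lower}
(Sharpness at every gap) Let $b_j\in(0,1]$ and $g_j\ge0$ be any sequences with
$b_j\to0$. There are sample sizes $n_j$ and menus $\cD_j$ that satisfy the
conditions of Theorem \ref{thm:upper} with $b=b_j$ and $\|\bt_d\|=1$, such
that
\[
P(G=g_j)\to1,\qquad\frac{v(\kappa)}{v(b_jg_j)}\to1,\qquad\text{and}\qquad
\frac{M}{\sqrt{v(b_jg_j)}}\to N(0,1)\text{ in distribution.}
\]
Consequently, if a test that rejects when $M>c(b,G)$ has asymptotic level
$\alpha$ for all sequences of menus satisfying those conditions with $b\to0$,
then $\liminf_j c(b_j,g_j)/\sqrt{v(b_jg_j)}\ge z_\alpha$.
\end{thm}

In words, Corollary \ref{cor:test} uses the smallest critical value that is
asymptotically possible, whatever the observed gap. In particular, the
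uncorrected critical value can fail as soon as $\kappa$ has a positive limit.

The menus in Theorem \ref{thm:lower} let an analyst reduce the weight of just
under half of the individuals. The proponent reduces the weight of
unfavorable individuals, and the opponent reduces the weight of favorable
ones. The two reductions cancel in the midpoint, which behaves as though every
individual had full weight. Each candidate, however, was standardized using
its reduced weights. Deleting the chosen individuals altogether doubles the
variance.

These menus also show why a Gaussian approximation cannot prove Theorem
\ref{thm:upper}. Replacing the coins by standard normal variables changes the
half-gap from $g_j$ to about $g_j\sqrt{2/\pi}$. This happens even when
$b_jg_j\to0$, where the midpoint needs no correction.

\subsection{Least squares adjustment with many covariates}\label{sec:ols}

The main example of \citet{fisher2020} lets the analyst choose one covariate
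for OLS adjustment. Here we allow any subset. For $S\subseteq\{1,\dots,p\}$,
let $\hat\Delta_S$ be the coefficient of $\bA$ when $\bY$ is regressed on an
intercept, $\bA$, and the covariates in $S$. Let $\hat s_S$ be its classical
standard error. For a fixed family $\cD$ of subsets, which may contain all
$2^p$ of them, define
\[
M(c)=\frac12\left(\max_{S\in\cD}\frac{\hat\Delta_S-c}{\hat s_S}
+\min_{S\in\cD}\frac{\hat\Delta_S-c}{\hat s_S}\right).
\]
These $t$-statistics are not linear in the coins, but the method of Theorem
\ref{thm:upper} still applies. In the next result, probabilities include the
sampling of individuals.

\begin{thm}\label{thm:ols}
(Opposing $t$-statistics) Suppose that the following conditions hold.
\begin{enumerate}
\item (Constant effect and fair coins) Individuals are independent and
identically distributed, $\Yt_i=\Yc_i+\Delta$, and treatment is assigned by
fair coins.
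\item (Light tails) $(\bX_i,\Yc_i)$ has a nonsingular covariance matrix. Every
linear combination $L$ of its entries, after centering and scaling to variance
one, satisfies $E[\exp(L^2/K^2)]\le2$, where $K$ does not depend on $n$.
\item (Dimension) $p/n\to0$.
\end{enumerate}
Then, for each $\alpha\in(0,1)$, the set $\{c:|M(c)|\le z_{\alpha/2}\}$
contains $\Delta$ with probability at least $1-\alpha-o(1)$. With probability
tending to one, it is an interval of length at most
$2z_{\alpha/2}\max_{S\in\cD}\hat s_S$.
\end{thm}

The outcomes need not follow a linear model, and the covariates may be
strongly correlated. The interval has no multiplicity correction, and is no
longer than the longest interval that an analyst could have obtained by
prespecifying one member of the menu.

\section{When opposition is not sufficient}\label{sec:fail}

The results above rest on a symmetry between the two analysts. This section
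describes two ways of losing it.

\subsection{Unequal treatment probabilities}

Suppose now that the $A_i$ are independent, with known probabilities
$e_i=P(A_i=1)$. The analog of Eq (\ref{eq:aipw}) is
\begin{equation}
\hat\Delta_d=\frac1n\sum_{i=1}^n\frac{A_i-e_i}{e_i(1-e_i)}
\{Y_i-\mu_d(\bX_i)\}
=\Delta_n+\sum_{i=1}^nw_{d,i}(A_i-e_i),\label{eq:ipw}
\end{equation}
for fixed vectors $\mathbf w_d$. Let $\Gamma$ be half of the distance between
the largest and smallest estimates.

\begin{thm}\label{thm:unequal}
(The share of bias that survives) Let $\delta\in[0,1)$, and suppose that each
estimator has the form in Eq (\ref{eq:ipw}).
\begin{enumerate}
\item (Upper bound) If $|2e_i-1|\le\delta$ for all $i$, then
\[
\big|E[\Dm]-\Delta_n\big|\le\delta\,E[\Gamma]
\qquad\text{and}\qquad\Var(\Dm)\le\max_d\|\mathbf w_d\|^2.
\]
\item (Lower bound for every rule) Let $e_i=e=(1-\delta)/2$ for all $i$, let
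$k=\lfloor ne/2\rfloor\ge1$, and let $g>0$. There are two studies, each with
$\Gamma\le g$ and $\|\mathbf w_d\|=2g/\sqrt k$, such that any function of the
two reported estimates misses $\Delta_n$ by at least $\delta g$, with
probability at least $1-2\exp(-ne/8)$, in one of the two studies.
\end{enumerate}
\end{thm}

For example, if one third of the individuals are treated on average, then the
worst-case bias of the midpoint is one third of the expected half-gap. No
other way of combining the two numbers improves on this. Opposition then
reduces snooping bias by only a constant factor.

Fair coins can be restored before the analysts begin. Keep each treated
individual with probability $\min(e_i,1-e_i)/e_i$, and each control with
probability $\min(e_i,1-e_i)/(1-e_i)$. Given the retained set, its treatments
are fair coins. This step discards data, and it changes the estimand if
effects vary.

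\subsection{Blinding both analysts}

One might expect that adding outcome blinding to opposition could only help.
However, snooping analysts have the same information, while blinded analysts
must rely on prior knowledge that they may not share.

\begin{prop}\label{prop:blind}
(Blinding can create bias) Suppose that the following conditions hold, and
that all estimates are integrable.
\begin{enumerate}
\item (No effect) $\bA$ consists of fair coins that are independent of
$(\bX,\bY)$, and $E(\bY|\bX)=s\mu(\bX)$ for a sign $s\in\{-1,1\}$.
\item (Linear, symmetric estimators) Each $d(\bY,\bX,\bA)$ is linear in $\bY$,
and changes sign when the arms are swapped.
\item (Unequal knowledge) Both analysts choose after seeing only $(\bX,\bA)$.
The proponent knows $s\mu$ and maximizes the expected estimate. The opponent
follows any rule that does not depend on $s$.
\end{enumerate}
Then, for at least one value of $s$,
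\[
E[\Dm]\ge\tfrac12E\Big[\max_{d\in\cD}d\{\mu(\bX),\bX,\bA\}\Big].
\]
If both analysts snoop instead, then $E[\Dm]=0$ for both values of $s$.
\end{prop}

The right-hand side is half of the blinded bias studied by
\citet{fisher2020}, which he found can be of the same order as the snooping
bias. His OLS estimators satisfy the second condition.

\section{Discussion}\label{sec:discussion}

Under fair coins and the conditions of Section \ref{sec:main}, asymptotically
valid inference does not require hiding any data from an analyst who has an
opponent. The cost in variance is at most a factor $v(\kappa)\le2$ relative to
the least precise candidate, and the judge can estimate this factor from the
two reports. Theorems \ref{thm:lower} \& \ref{thm:unequal} mark the limits of
the approach. They suggest that, in adversarial settings, equalizing treatment
probabilities can matter more than masking outcomes.

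Several caveats apply. Both sides must draw on the same menu, and the opponent
must search it well. An opponent who misses the minimum by $x$ raises the
midpoint by $x/2$. The menu may not be built from the realized treatments, so
our results do not cover a search over matched samples. They also offer no
protection against unmeasured confounding. Where the whole search can be
repeated on many re-randomized assignments, a randomization test of the
maximum is exact under a sharp null hypothesis, and may be preferable. The
midpoint test needs only one search by each side.

Our tail bound is sharp only in the limit. We have not computed the constant
in the remainder $C\sqrt b$, and we do not claim that its order is optimal.
For a single candidate, the Berry--Esseen theorem gives a remainder of order
$b$, and it would be useful to know whether this holds for all menus.

\appendix
\section*{Supplementary materials}

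\section{Preliminaries}

Let $\ep$ be uniform on $\{-1,1\}^n$, and let $\ep^i$ be $\ep$ with its
$i^{th}$ sign flipped. For a function $f$ on the cube, define
\[
D_if(\ep)=\epsilon_i\{f(\ep)-f(\ep^i)\}/2,\qquad Df=(D_1f,\dots,D_nf).
\]
Note that $D_if(\ep)=D_if(\ep^i)$. Let $I=\phi\circ\Phi^{-1}$, with
$I(0)=I(1)=0$. We use four published results.

\begin{enumerate}
\item (Isoperimetry; \citealp{bobkov1997}) For $h:\{-1,1\}^n\to[0,1]$,
\begin{equation}
I(Eh)\le E\sqrt{I(h)^2+\|Dh\|^2}\le E\,I(h)+E\|Dh\|.\label{eq:bobkov}
\end{equation}
\item (Efron--Stein; \citealp[Chapter 3]{blm2013}) If $f$ is a function of
independent variables, and $f_i'$ is its value after the $i^{th}$ variable is
redrawn, then $\Var(f)\le\sum_iE(f-f_i')_+^2$. On the cube, this reads
$\Var(f)\le E\|Df\|^2$.
\item (Contraction; \citealp[Chapter 11]{blm2013}) If $\chi$ is $L$-Lipschitz
with $\chi(0)=0$, and $T\subset\mathbb R^n$ is bounded, then
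$E\sup_{\bu\in T}\sum_i\epsilon_i\chi(u_i)\le L\,E\sup_{\bu\in T}\bu^\top\ep$.
\item (Singular values; \citealp[Theorem 5.39]{vershynin2012}) Suppose that an
$(N\times q)$ matrix has independent sub-Gaussian rows, each with identity
second moment matrix. For every $x\ge0$, with probability at least
$1-2\exp(-c_Kx^2)$, all of its singular values are within $C_K\sqrt q+x$ of
$\sqrt N$. The positive constants $c_K$ and $C_K$ depend only on the
sub-Gaussian norm of the rows.
\end{enumerate}

We call functions $c_1,\dots,c_n$ on the cube \emph{charges} for $f$ if
\begin{equation}
\{D_if(\ep)\}^2\le\{c_i(\ep)+c_i(\ep^i)\}/2
\qquad\text{for all }i\text{ and }\ep.\label{eq:charge}
\end{equation}
Charges may be negative. If $m(\ep)=\{f(\ep)-f(-\ep)\}/2$ is the odd part of
$f$, then $D_im(\ep)=\{D_if(\ep)+D_if(-\ep)\}/2$. By convexity of the square,
\begin{equation}
\tilde c_i(\ep)=\{c_i(\ep)+c_i(-\ep)\}/2\label{eq:odd}
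\end{equation}
are then charges for $m$. By convexity again,
$E(\sum_i\tilde c_i-v)_+\le E(\sum_ic_i-v)_+$ for any number $v$.

\begin{lem}\label{lem:iso}
Suppose that $P(m\le0)\ge1/2$, that $|D_im|\le b\le1$ everywhere, and that
$c_1,\dots,c_n$ are charges for $m$. For $v\in[1,2]$, let
\[
\eta=E\Big(\sum_ic_i-v\Big)_+,\qquad\tau=E\sum_i|c_i\,D_im|.
\]
Then $P(m>z)\le\Pb(z/\sqrt v)+C(\sqrt b+\eta+\tau/\sqrt b)$ for all $z\ge0$.
\end{lem}

\begin{proof}
\emph{Step 1: localizing the charges.} Let $\rho\ge0$ be bounded and
$L$-Lipschitz. Multiply Eq (\ref{eq:charge}) by $\rho(m(\ep))$, take
expectations, and use the fact that $\ep^i$ is distributed as $\ep$. This
gives
\[
E[\rho(m)(D_im)^2]
\le E\Big[c_i(\ep)\,\frac{\rho(m(\ep))+\rho(m(\ep^i))}{2}\Big]
\le E[c_i\rho(m)]+L\,E|c_iD_im|.
\]
Summing over $i$ gives
$E[\rho(m)\|Dm\|^2]\le vE\rho(m)+\eta\sup\rho+L\tau$. Since
$\|Dm\|\le(\|Dm\|^2+v)/(2\sqrt v)$ and $v\ge1$,
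\begin{equation}
E[\rho(m)\|Dm\|]\le\sqrt v\,E\rho(m)+\eta\sup\rho+L\tau.\label{eq:local}
\end{equation}

\emph{Step 2: isoperimetry at each level.} Let $w=\sqrt b$ and $W=w+2b$. Let
$U$ be uniform on $[-1,1]$ and independent of $\ep$, and let $F$ be the
distribution function of $m+wU$. For real $x$, let
$h_x=P(m+wU\le x\,|\,\ep)$, so that $Eh_x=F(x)$.

As a function of $m$, $h_x$ is $1/(2w)$-Lipschitz, and takes the value 0 or 1
when $|m-x|\ge w$. A flip changes $m$ by at most $2b$. Hence both $I(h_x)$ and
$Dh_x$ vanish when $|m-x|>W$. Otherwise, $I(h_x)\le1/2$ and
$\|Dh_x\|\le\|Dm\|/(2w)$. Eq (\ref{eq:bobkov}) gives
\begin{equation}
I(F(x))\le\frac1{2w}E\big[(w+\|Dm\|)\,1(|m-x|\le W)\big].\label{eq:level}
\end{equation}

\emph{Step 3: integrating over levels.} If $z\le2w$, then
$P(m>z)\le1/2\le\Pb(z/\sqrt v)+w$, as required. So let $z>2w$. We have
$P(m>z)\le1-F(z-w)$, and may assume that $F(z-w)<1$. Because
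$F(w)\ge P(m\le0)\ge1/2$, the number $q=\Phi^{-1}(F(z-w))$ is nonnegative.
Define
\[
\psi(x)=\frac{1(w\le x\le z-w)}{I(F(x))},\qquad
\rho(y)=E\psi(y+WU)=\frac1{2W}\int_{y-W}^{y+W}\psi(x)\,dx,
\]
with $\psi=0$ outside of $[w,z-w]$. Since $I$ decreases on $[1/2,1]$, both
$\psi$ and $\rho$ take values in $[0,1/\phi(q)]$, and $\rho$ has Lipschitz
constant at most $1/\{w\phi(q)\}$.

The function $F$ is absolutely continuous, and $\Phi^{-1}\circ F$ has
derivative $F'/I(F)$, so
\[
E\psi(m+wU)=q-\Phi^{-1}(F(w))\le q.
\]
The total variation distance between $wU$ and $WU$ is $1-w/W\le2w$. Thus
$E\rho(m)\le q+2w/\phi(q)$.

Now multiply Eq (\ref{eq:level}) by $\psi(x)$, integrate over $x$, and apply
Eq (\ref{eq:local}):
\begin{align*}
z-2w&\le\frac Ww\,E[(w+\|Dm\|)\rho(m)]\\
&\le(1+2w)\left\{(w+\sqrt v)\Big(q+\frac{2w}{\phi(q)}\Big)
+\frac{\eta+\tau/w}{\phi(q)}\right\}.
\end{align*}
Let $\theta=w+\eta+\tau/w$. Using $w\le1$, $1\le v\le2$, and
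$\max(1,q)\le1/\phi(q)$, we obtain $z/\sqrt v\le q+C\theta/\phi(q)$. Since
$\phi\le\phi(q)$ on $[q,\infty)$, it follows that
\[
P(m>z)\le\Pb(q)\le\Pb(z/\sqrt v)+C\theta.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

\emph{A variational formula for $v$.} For $r\in[0,1]$, let
$\lambda_r=2/(1+2r-r^2)$, so that $1\le\lambda_r\le2$ and
$0\le2r\lambda_r\le2$. We claim that
\begin{equation}
v(\kappa)=\min_{0\le r\le1}\lambda_r(1+2r\kappa).\label{eq:dual}
\end{equation}
The derivative in $r$ has the sign of $\kappa(1+r^2)-(1-r)$, which is
increasing in $r$. For $\kappa\ge1$, the minimum is therefore at $r=0$ and
equals 2. For $\kappa\le1$, the minimizer $r$ and the minimum $v$ satisfy
\begin{equation}
\kappa=\frac{1-r}{1+r^2},\qquad v=\frac2{1+r^2}.\label{eq:param}
\end{equation}
These give $2v-1-2\kappa=(1+2r-r^2)/(1+r^2)>0$ and
$(v-2\kappa)^2=v(2-v)$. The second equation rearranges to
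$(2v-1-2\kappa)^2=1+4\kappa(1-\kappa)$, which gives Eq (\ref{eq:v}). Eq
(\ref{eq:dual}) also shows that $v$ is concave, nondecreasing and 2-Lipschitz,
with values in $[1,2]$.

\emph{Symmetry.} Let $f(\ep)=\max_d\bt_d^\top\ep=\Zh$. Then $\Zl=-f(-\ep)$, so
$M$ and $G$ are the odd and even parts of $f$. Hence $M$ is symmetric about
zero, $EG=Ef$, and $\Var(M)+\Var(G)=\Var(f)$.

\emph{Charges.} For each $\ep$, fix a weight vector $\bt(\ep)$ that attains
the maximum. Let $r$ attain the minimum in Eq (\ref{eq:dual}), and set
\[
c_i(\ep)=\lambda_r\{t_i(\ep)^2+2rb\,\epsilon_it_i(\ep)\}.
\]
To check Eq (\ref{eq:charge}), fix the signs other than the $i^{th}$. Let $x$
and $y$ be the values of $t_i(\ep)$ when $\epsilon_i=1$ and $\epsilon_i=-1$
respectively. Evaluating each maximizer at the other point gives
$y\le D_if\le x$. In particular, $|D_if|\le b$. It is enough to show that
\[
\max(x^2,y^2)\le\frac{\lambda_r}{2}\{x^2+y^2+2rb(x-y)\}.
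\]
Both sides are unchanged by $(x,y)\mapsto(-y,-x)$, so we may assume that
$x+y\ge0$. Then $|y|\le x\le b$, and
\[
x^2+y^2+2rb(x-y)\ge x^2+y^2+2rx(x-y)=(1+2r-r^2)x^2+(y-rx)^2
\ge\frac{2x^2}{\lambda_r}.
\]
So the $c_i$ are charges for $f$. Their sum satisfies
\begin{equation}
\sum_ic_i\le\lambda_r(1+2rbf)=v(\kappa)+2r\lambda_rb\,(f-Ef).\label{eq:sum}
\end{equation}

\emph{Variance.} By Efron--Stein and Eqs (\ref{eq:charge}) \&
(\ref{eq:sum}),
\[
\Var(f)\le E\|Df\|^2\le E\sum_ic_i\le v(\kappa)\le2.
\]
This proves Eq (\ref{eq:var}).

\emph{Tails.} Apply Lemma \ref{lem:iso} to $m=M$, with $v=v(\kappa)$ and the
charges in Eq (\ref{eq:odd}). We have $|D_iM|\le b$ and $E\|DM\|^2\le2$. By Eq
(\ref{eq:sum}), $\eta\le2bE|f-Ef|\le3b$. Since
$|c_i|\le2t_i^2+2b|t_i|$, the Cauchy--Schwarz inequality gives
\[
\sum_i|c_i(\pm\ep)|\,|D_iM(\ep)|\le2b+2b\|DM(\ep)\|,
\]
and so $\tau\le5b$. Eq (\ref{eq:tail}) follows. The same bounds on $\eta$ and
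$\tau$ hold for $m=\pm\{f-\mathrm{median}(f)\}$ with the charges $c_i$, which
proves the last claim. \qed

\section{Proof of Corollary \ref{cor:test}}

By enlarging $C$, we may assume that $b\le1/16$. By Eq (\ref{eq:var}) and
Chebyshev's inequality, $|bG-\kappa|\le\sqrt b$ with probability at least
$1-2b$. On this event,
\[
v(bG)\ge v(\kappa)-2\sqrt b\ge v(\kappa)(1-2\sqrt b)^2.
\]
Eq (\ref{eq:tail}) therefore bounds the rejection probability by
$\Pb\{z_\alpha(1-2\sqrt b)\}+C\sqrt b+2b$. Finally, for $z\ge0$ and
$0\le x\le1/2$, we have $\Pb\{z(1-x)\}-\Pb(z)\le xz\phi(z/2)\le x$. \qed

\section{Proof of Theorem \ref{thm:lower}}

We drop the index $j$. If $bg\le1$, let $\beta=b$, and otherwise let
$\beta=1/g$. Then $\beta\le b$, $\beta g\le1$, and $v(\beta g)=v(bg)$. Choose
$r\in[0,1]$ with $\beta g=(1-r)/(1+r^2)$. By Eq (\ref{eq:param}),
$v(bg)=2/(1+r^2)$. Let
\[
k=\left\lceil\frac1{\beta^2(1+r^2)}\right\rceil,\qquad
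n=2k+\lceil k^{2/3}\rceil.
\]
Then $k\to\infty$, $g/k\le\beta(1-r)$, and $g/k=\beta\{1-r+o(1)\}$. The menu
has one analysis for each set $S$ of $k$ individuals, with weights
\[
t_{S,i}=a-(g/k)\,1(i\in S).
\]

We choose $a$ to make these unit vectors. Their squared norm is
$N(a)=(n-k)a^2+k(a-g/k)^2$. We have $N(\beta)\ge k\beta^2(1+r^2)\ge1$. For
any fixed $x\in(0,1)$,
\[
N((1-x)\beta)=\frac{(1-x)^2+(r-x)^2}{1+r^2}+o(1)\le1-x(1-x)+o(1).
\]
For all large $j$, the equation $N(a)=1$ therefore has a largest root in
$(0,\beta]$, and this root satisfies $a/\beta\to1$. All weights then lie in
$[-\beta,\beta]$, and $na^2/v(bg)\to1$. (For the finitely many other $j$, use
any menu that meets the conditions.)

With probability tending to one, $|\sum_i\epsilon_i|\le n-2k$, so that each
sign occurs at least $k$ times. On this event,
\[
\Zh=a\sum_i\epsilon_i+g,\qquad\Zl=a\sum_i\epsilon_i-g.
\]
Thus $G=g$ and $M=a\sum_i\epsilon_i$, and the central limit theorem gives the
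limit of $M$. Since $0\le G\le g$ always, we have
$bg\,P(G=g)\le\kappa\le bg$. As $v$ is positive, concave and nondecreasing,
$P(G=g)\le v(\kappa)/v(bg)\le1$, so this ratio tends to one.

Finally, a test that rejects when $M>c(b,G)$ has rejection probability
$\Pb\{c(b,g)/\sqrt{v(bg)}\}+o(1)$ on these menus. This gives the last claim.
\qed

\section{Proof of Theorem \ref{thm:ols}}

Let $\mathbf y$ be the vector of control outcomes. Let $\mathcal V$ be the
span of the constant vector, the columns of $\bX$, and $\mathbf y$, and let
$Q$ be the projection onto $\mathcal V$. Set $k=\lceil\sqrt{n(p+2)}\rceil$ and
$b=k^{-1/2}$. Then $b$, $(p+2)/k$ and $k/n$ all tend to zero. Throughout, $n$
is taken to be large.

\emph{Step 1: no small group dominates a residual.} The space $\mathcal V$ is
the column space of a matrix whose $i^{th}$ row consists of a 1 followed by
the centered and whitened version of $(\bX_i,\Yc_i)$. These rows are
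independent and sub-Gaussian, with identity second moment matrix. Apply the
singular value bound to the whole matrix, and to each of its
$\binom nk\le(3n/k)^k$ submatrices with $k$ rows. With probability tending to
one, the smallest singular value of the whole matrix is at least $\sqrt n/2$,
and every such submatrix has operator norm at most $C_K'\sqrt{k\log(3n/k)}$.

On this event, $\mathcal V$ has dimension $p+2$, and any $k$ coordinates of
any unit vector in $\mathcal V$ have norm at most
\[
\gamma=2C_K'\sqrt{(k/n)\log(3n/k)}\to0.
\]
We condition on a value of $(\bX,\mathbf y)$ in this event. The bounds below
are uniform over such values.

\emph{Step 2: the $t$-statistics have nearly constant gradients.} Let $P_S$
project onto the span of the constant vector and the covariates in $S$. Let
$\bu_S\in\mathcal V$ be the unit vector in the direction of
$\mathbf y-P_S\mathbf y$, and let $Q_S=P_S+\bu_S\bu_S^\top$. The formula that
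expresses a $t$-statistic through a partial correlation gives
\[
\frac{\hat\Delta_S-\Delta}{\hat s_S}
=\bu_S^\top\ep\,\sqrt{\frac{n-|S|-2}{n-\|Q_S\ep\|^2}}.
\]
Define the truncated statistics
\[
Z_S(\ep)=\bu_S^\top\ep\;\omega_S(\ep),\qquad
\omega_S(\ep)=\sqrt{\frac{n-|S|-2}{n-\min(\|Q_S\ep\|^2,k)}}.
\]
When $\|Q\ep\|^2\le k$, all of the $t$-statistics are well defined and equal
to the $Z_S$. By Markov's inequality, this has probability at least
$1-(p+2)/k$. It is therefore enough to study the $Z_S$, which are odd
functions of $\ep$.

We have $|\omega_S-1|\le Ck/n$, and
\[
D_iZ_S(\ep)=u_{S,i}\,\omega_S(\ep^i)+(\bu_S^\top\ep)\,D_i\omega_S(\ep).
\]
If $\|Q_S\ep\|>\sqrt k+2$, then $D\omega_S(\ep)=0$. Otherwise,
$|\bu_S^\top\ep|\le\|Q_S\ep\|\le3\sqrt k$, and the vector with entries
\[
\|Q_S\ep\|^2-\|Q_S\ep^i\|^2=4\epsilon_i(Q_S\ep)_i-4(Q_S)_{ii}
\]
has norm at most $12\sqrt k+4\sqrt{p+2}\le16\sqrt k$. Since $\omega_S$ is a
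$C/n$-Lipschitz function of $\|Q_S\ep\|^2$, we get
$\|D\omega_S\|\le C\sqrt k/n$. In both cases, $\|DZ_S-\bu_S\|\le Ck/n$.

Let $\bt_S$ be $\bu_S$ with its entries clipped to $[-b,b]$. Fewer than $k$
entries are clipped, so $\|\bu_S-\bt_S\|\le\gamma$. Hence, for all $S$ and
$\ep$,
\begin{equation}
\|DZ_S(\ep)-\bt_S\|\le\gamma':=\gamma+Ck/n\to0.\label{eq:grad}
\end{equation}

\emph{Step 3: charges.} Let $f=\max_{S\in\cD}Z_S$, so that
$|D_if|\le b':=b+\gamma'$. The functions $c_i=2(\epsilon_iD_if)_+^2$ satisfy
Eq (\ref{eq:charge}) with equality. If $S$ attains the maximum at $\ep$, then
$\epsilon_iD_if\le\epsilon_iD_iZ_S$ there. Using Eq (\ref{eq:grad}) and the
identity $2(\epsilon_it)_+^2=t^2+\epsilon_it|t|$, we obtain
\[
\sum_ic_i\le2\sum_i(\epsilon_it_{S,i})_+^2+6\gamma'\le1+H+6\gamma',
\qquad
H=\sup_{\bu\in\mathcal V,\,\|\bu\|\le1}\sum_i\epsilon_i\chi(u_i),
\]
where $\chi(x)=\mathrm{sign}(x)\min(|x|,b)^2$. The function $\chi$ is
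$2b$-Lipschitz and $H\ge0$. By contraction,
\[
EH\le2b\,E\|Q\ep\|\le2\sqrt{(p+2)/k}\to0.
\]

The midpoint $m$ of the $Z_S$ is the odd part of $f$. Apply Lemma
\ref{lem:iso} with $v=1$, the increment bound $b'$, and the charges in Eq
(\ref{eq:odd}). Here $\eta\le EH+6\gamma'\to0$. The charges are nonnegative,
so $\tau\le b'(1+EH+6\gamma')$. Thus $P(m>z)\le\Pb(z)+o(1)$. As $m$ is
symmetric, $P(|M(\Delta)|>z_{\alpha/2})\le\alpha+o(1)$.

\emph{Step 4: length.} Each $t$-statistic is an affine function of $c$ with
slope at most $-1/\max_S\hat s_S$. Hence $M(c)$ is continuous and decreases at
least this fast, which gives the claim about the interval. \qed

\section{Proof of Theorem \ref{thm:unequal}}

\emph{Upper bound.} Let $\xi_i=A_i-e_i$, let
$f(\boldsymbol\xi)=\max_d\mathbf w_d^\top\boldsymbol\xi$, and let
$a_\pm=Ef(\pm\boldsymbol\xi)\ge0$. Then
\[
E[\Dm]-\Delta_n=(a_+-a_-)/2,\qquad E[\Gamma]=(a_++a_-)/2.
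\]
We compare $a_+$ and $a_-$ by a standard use of Jensen's inequality. Let
$\gamma=(1-\delta)/(1+\delta)$. The condition on $e_i$ implies that
$-\gamma\xi_i\in[-e_i,1-e_i]$. Given $\boldsymbol\xi$, draw independent
variables $\xi_i'\in\{-e_i,1-e_i\}$ with means $-\gamma\xi_i$. The $\xi_i'$
are unconditionally independent with mean zero, so $\boldsymbol\xi'$ is
distributed as $\boldsymbol\xi$. Since $f$ is convex and positively
homogeneous, $a_+\ge\gamma a_-$. Negating every $\mathbf w_d$ gives
$a_-\ge\gamma a_+$. Together, these yield
\[
|a_+-a_-|\le\frac{1-\gamma}{1+\gamma}(a_++a_-)=\delta(a_++a_-).
\]

If $d$ attains the maximum, then redrawing $A_i$ lowers $f$ by at most
$|w_{d,i}|$. Efron--Stein gives
$\Var\{f(\boldsymbol\xi)\}\le\max_d\|\mathbf w_d\|^2$. The same bound holds
for $-f(-\boldsymbol\xi)$, and hence for the average of the two.

\emph{Lower bound.} Let the covariate values be distinct. For
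$s\in\{-1,1\}$, study $s$ has effect $\Delta_n=-s\delta g$ and potential
outcomes $\Yt_i=e\Delta_n$ and $\Yc_i=-(1-e)\Delta_n$. It has one analysis for
each set $S$ of $k$ individuals, with
$\mu_S(\bX_i)=-s\,e(1-e)(2g/k)\,1(i\in S)$. Eq (\ref{eq:ipw}) becomes
\[
\hat\Delta_S=-s\delta g+s\,\frac{2g}{k}\sum_{i\in S}(A_i-e)
=s\,\frac gk\sum_{i\in S}(2A_i-1).
\]
Thus $\Gamma\le g$ and $\|\mathbf w_S\|=2g/\sqrt k$. By the Chernoff bound,
both arms contain at least $k$ individuals with probability at least
$1-2\exp(-ne/8)$. On this event, the reports are $(g,-g)$ in both studies.
Whatever value a rule assigns to this pair is at distance at least $\delta g$
from one of the two effects $\pm\delta g$. \qed

\section{Proof of Proposition \ref{prop:blind}}

By linearity, the expected report of a blinded analyst who selects
$D=D(\bX,\bA)$ is $s\,E[D\{\mu(\bX),\bX,\bA\}]$. The opponent's rule does not
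depend on $s$, so this quantity is nonnegative for at least one value of $s$.
The proponent's expected report is $E[\max_ds\,d\{\mu(\bX),\bX,\bA\}]$.
Swapping the arms preserves the joint distribution of the data and negates
every estimate, so this expectation is the same for both values of $s$.
Averaging the two reports gives the inequality. If both analysts snoop, then
swapping the arms negates their midpoint, which therefore has mean zero. \qed

\end{document}
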